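\documentclass[12pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof sketch.} }{\par\medskip}

\title{Half a Unit for Not Knowing: \\ Optimal Randomized Ordinal Approximation \\ for Sparse Graph Problems without Degree Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents have hidden, symmetric, non-negative utilities for linking to one another, and reveal only their rankings. Abramowitz and Anshelevich showed that the Ordinal Greedy algorithm is then a $(d+1)$-approximation for a large class of network formation problems whose feasible graphs are $d$-sparse, $d\ge 1$. We ask how far any ordinal algorithm can improve on this when degrees and component sizes are unrestricted, so that the only constraint is an attachment set. For every integer or half-integer $d\geq 1$, we prove that the best randomized factor over this class is exactly $d+\frac12$. The lower bound holds on systems for which a global ordering of the edges would give factor $d$. The upper bound is attained by Ordinal Greedy itself, with ties broken by a lottery computed from the rankings in polynomial time. Deterministic algorithms are weaker: for infinitely many $d$ they cannot reach $d+\frac34$. For Max Weight Planar Subgraph, we show that the known factor $4$ is tight under worst-case tie-breaking, and that the lottery lowers it to $\frac72$. For Maximum Spanning Tree, the best deterministic factor is $2$, and the best randomized factor on $n=2^L$ agents is exactly $\frac{3n}{2(n+1)}$.
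\end{abstract}

\section{Introduction}
A planner who wants to connect a group of people can usually find out whom each of them prefers. It is much harder to find out by how much, or whether one pair values its link more than some unrelated pair does. Abramowitz and Anshelevich \cite{AA} showed that for many network formation problems the planner can do without this information. Their Ordinal Greedy algorithm repeatedly adds a feasible edge that both of its endpoints like best. It has good social welfare for arbitrary non-negative symmetric utilities, with no metric or normalization assumption.

Their analysis of this algorithm is tight in almost every case. However, the tight examples are examples for one algorithm, and several of them rely on that algorithm choosing badly between edges that the rankings cannot compare. They leave open how much of the loss is caused by the missing information and how much by the choices of the algorithm. In this paper we separate the two.

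\paragraph{A Systems} The framework of \cite{AA} has three constraints: an attachment set $\mathcal A$, a degree bound $b$, and a component size bound $c$. A non-empty family $\mathcal A$ of edge sets is an \textbf{attachment set} if it is closed under deleting edges, and under adding an edge between two different connected components. We call the problems in which $\mathcal A$ is the only constraint \emph{A Systems}. They include Maximum Spanning Tree, Max Weight Planar Subgraph, and the problems of finding a heaviest subgraph of bounded treewidth or arboricity. If every feasible graph is $d$-sparse and $d\ge1$, then Ordinal Greedy is a $(d+1)$-approximation \cite[Theorem 4]{AA}.

\subsection{Our Contributions}

\begin{table}[t]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Ordinal Greedy & Deterministic & Randomized & Randomized\\
Problem & upper bound \cite{AA} & lower bound & upper bound & lower bound\\
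\hline\hline
$d$-sparse A System & $d+1$ & $>d+3/4$ & $d+1/2$ & $d+1/2$\\ \hline
Spanning Tree & $2$ & $2$ & $3/2$ & $3/2$\\ \hline
Planar Subgraph & $4$ & -- & $7/2$ & --\\ \hline
TSP, $b$-Matching & $2$ & $2$ & $2$ \cite{AA} & $2$\\ \hline
\end{tabular}
\caption{Approximation factors as $n\to\infty$. The lower bounds hold for all ordinal algorithms of the given kind. In the first row they are worst-case over attachment sets; the randomized one is for integers $2d\ge2$, and the deterministic one is for $d=1,\frac52,4,\frac{11}2,\dots$. We also show that $4$ is tight for Ordinal Greedy on Planar Subgraph. See Section \ref{sec:related} for what earlier work implies about the second and last rows.}
\label{table}
\end{table}

Our main result is that, when $2d\ge 2$ is an integer, the optimal randomized factor for $d$-sparse A Systems is $d+\frac12$ (see Table \ref{table}). The lower bound uses Hamming graphs and holds regardless of running time. On the same systems Omniscient Greedy, which needs only a global ordering of the edges, has factor $d$. So half a unit is the price of comparing only adjacent edges.

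The other half unit in $d+1$ is due to tie-breaking. We compute a lottery over runs of Ordinal Greedy which has factor $d+\frac12$ for every real $d\geq1$. The lottery depends only on the rankings, so the same one works for every A System. Every outcome is a run of Ordinal Greedy, and is therefore pairwise stable \cite[Theorem 2]{AA}. The proof rests on an inequality about the component sizes of a graph whose edges arrive one at a time (Lemma \ref{lem:key}).

Second, we show that randomness is needed. For $d=(3r-1)/2$ with $r$ a positive integer, no deterministic ordinal algorithm beats $d+\frac34+\frac1{8r-4}$. For $r=1$ this says that Ordinal Greedy is an optimal deterministic algorithm for Maximum Spanning Tree.

Third, we consider Max Weight Planar Subgraph, the one problem for which \cite{AA} do not show their bound to be tight. We show that the factor $4$ is tight under worst-case tie-breaking, while our lottery achieves $\frac72$. We do not claim that $\frac72$ is optimal for this problem.

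Finally, we note that our upper bound cannot extend to all systems with degree bounds. For $b$-Matching and Maximum Traveling Salesperson, no randomized ordinal algorithm beats $2$.

\subsection{Related Work}\label{sec:related}
Measuring an ordinal rule against hidden utilities goes back to Procaccia and Rosenschein \cite{PR06}. Anshelevich and Sekar \cite{AS} brought this view to matching and clustering, mostly with metric weights. Our model is that of \cite{AA}. Like them, and like Korte and Hausmann \cite{KH} in the full-information setting, we reduce the analysis to $0/1$ weights.

The closest recent work is on \emph{minimum} spanning trees in metric spaces. Ghassemi, Seddighin and Seddighin \cite{GSS} run Kruskal's algorithm along a linear extension of the rankings, and we use their way of removing preference cycles. They also prove a deterministic lower bound by a recursive halving construction, which resembles the two-letter case of our Hamming graphs. Hajiaghayi and Mahdavi \cite{HM} show that this ordinal Kruskal algorithm has constant distortion.

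One result of \cite{HM} overlaps with the case $d=1$ of ours. Their Theorem 3.14 states that the optimal randomized distortion is $4/3$ when all distances lie in $[1,2]$. Writing distances as $2-w$, their lower bound implies the asymptotic lower bound of $3/2$ for Maximum Spanning Tree, so we do not claim that bound as new. Their upper bound, as stated, becomes $\mathbb E\,w(T)\ge\frac43w(OPT)-\frac23(n-1)$ for weights in $[0,1]$. This gives factor $3/2$ when $w(OPT)=n-1$, and nothing when $w(OPT)\le (n-1)/2$. We compare only with this statement; their argument may give more for trees. Our contribution is the treatment of every density $d$, together with the bounds that are exact in $n$ and the deterministic lower bounds.

Obtaining a lottery by linear programming duality is standard, and is used for ordinal problems in \cite{HM}. To compute ours we run the ellipsoid method on a system known to be infeasible, as Papadimitriou and Roughgarden \cite{PR08} do for correlated equilibria. Section \ref{sec:degree} is a direct adaptation of the lower bound of Gamlath et al.\ \cite{GKMSW} for online matching, which already contains the case $b=1$.

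\section{Model and Problem Statements}
Let $G=(\mathcal N,\mathcal E)$ be the complete graph on $n\ge2$ agents. A \emph{profile} $\sigma$ gives, for each agent, a strict ranking of its incident edges. A weight function $w:\mathcal E\to\mathbb R_{\ge0}$ is \textbf{consistent} with $\sigma$ if $w(e)\ge w(f)$ whenever some agent prefers $e$ to $f$. An ordinal algorithm sees $\sigma$ and the constraints, and returns a feasible set $S$. It has \emph{factor} $\alpha$ if $w(OPT)\le\alpha\,\mathbb E\,w(S)$ for every profile and every consistent $w$, where $OPT$ is a feasible set of maximum weight. The weights are fixed before the algorithm makes its random choices.

\begin{definition}[Sparsity]
A graph is \emph{$d$-sparse} if every non-empty set $X$ of its nodes spans at most $d|X|$ edges. It is \emph{strongly $d$-sparse} if every such $X$ spans at most $d(|X|-1)$ edges. A system is (strongly) $d$-sparse if all of its feasible graphs are.
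\end{definition}

Forests are exactly the strongly $1$-sparse graphs, and planar graphs are strongly $3$-sparse. Maximum Spanning Tree and Max Weight Planar Subgraph are the A Systems given by these two families.

\begin{definition}[Closed set]
A set $U\subseteq\mathcal E$ is \emph{closed} if, for every agent, its incident edges in $U$ form an initial segment of its ranking.
\end{definition}

The indicator function of a closed set is consistent. Conversely, if $w$ is consistent then each set $U_t=\{e:w(e)>t\}$ is closed. For any vector $y\in\mathbb R^{\mathcal E}$, writing $y(U)=\sum_{e\in U}y(e)$, we have
\begin{equation}\label{eq:layers}
y\cdot w=\int_0^\infty y(U_t)\,dt .
\end{equation}

\section{Algorithmic Framework}
\subsection{Ordinal Greedy along a Schedule}
A \textbf{schedule} is a linear order of $\mathcal E$ in which the edges of each agent appear in its order of preference. We may assume that a schedule exists. To see this, draw an arc from $e$ to $f$ whenever an agent prefers $e$ to $f$. Edges in the same strongly connected component have equal weight. List these components in topological order, and let every agent re-rank its edges according to the list. Every weight function consistent with the old profile is consistent with the new one.

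Given a schedule $\pi$, scan the edges in order and add each one that keeps the solution feasible. Call the result $S^\pi$. This is a run of Ordinal Greedy, because the first remaining edge is always at least as heavy as its remaining neighbors. Let $T^\pi$ be the spanning tree formed by the edges that join two components of the graph of all earlier edges. In any A System, the attachment property gives
\[
T^\pi\subseteq S^\pi .
\]
All of our guarantees hold for $T^\pi$, which can be found without testing membership in $\mathcal A$.

\subsection{Credits and the Lottery}
For a fixed $\pi$, the tree $T^\pi$ may be poor. We compare it with a fractional substitute that will turn out to be good for every $\pi$.

Let $k(e)$ be the number of nodes in the component of $e$, in the graph formed by $e$ and all edges before it in $\pi$. For an endpoint $v$ of $e$, let $k^-(v,e)=k(e')$, where $e'$ is the edge just before $e$ in the ranking of $v$. If $e$ is the first choice of $v$, let $k^-(v,e)=1$. The \textbf{credit} of $e$ is
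\[
y^\pi(e)=\sum_{v\in e}\left(\frac1{k^-(v,e)}-\frac1{k(e)}\right).
\]
For a closed set $U$, let $k_v(U)$ be the value of $k$ at the last edge of $v$ in $U$, or $1$ if there is no such edge. The credits telescope at each agent, so
\begin{equation}\label{eq:telescope}
y^\pi(U)=\sum_{v\in\mathcal N}\left(1-\frac1{k_v(U)}\right).
\end{equation}

\begin{example}
\em Take four agents and a schedule that begins $u_1v_1,\ u_2v_2,\ u_1u_2,\ v_1v_2$. These edges have credits $1,1,\frac12,\frac12$, and the other two have credit $0$. The tree takes $u_1u_2$ and rejects $v_1v_2$. These two edges are incomparable, so swapping them gives another schedule. A fair coin between the two schedules selects every edge with probability equal to its credit.
\end{example}

In general, a suitable lottery always collects at least the value of the credits.

\begin{theorem}\label{thm:lottery}
Given a profile, one can compute in polynomial time a probability distribution $\lambda$ on schedules such that, for every consistent $w$,
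\[
\mathbb E_{\pi\sim\lambda}\,w(T^\pi)\ \ge\ \mathbb E_{\pi\sim\lambda}\,y^\pi\cdot w .
\]
\end{theorem}

\begin{proofsketch}
For each $w$, a schedule that sorts $w$ satisfies the inequality by itself. Duality turns this into one lottery that works for all $w$.
\end{proofsketch}

\begin{proof}
Let $g^\pi$ be the indicator vector of $T^\pi$ minus $y^\pi$. Given a consistent $w$, sort the edges by non-increasing weight, breaking ties by a fixed schedule. The result is a schedule $\pi$, and we claim that $g^\pi\cdot w\ge0$. Every prefix $F$ of $\pi$ is closed, and $k_v(F)$ is at most the size of the component of $v$ in $(\mathcal N,F)$. So by \eqref{eq:telescope},
\[
y^\pi(F)\le n-(\text{number of components of }(\mathcal N,F))=|T^\pi\cap F| .
\]
Each $U_t$ is a prefix of $\pi$, so the claim follows from \eqref{eq:layers}.

Write the conditions that $w$ is non-negative and consistent as a polynomial-size system $Cw\ge0$. By the claim, the polyhedron
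\[
P=\{w:\ Cw\ge0,\ \ g^\pi\cdot w\le-1\text{ for all schedules }\pi\}
\]
is empty. Moreover, for any rational $w$ we can find a violated inequality in polynomial time: check $Cw\ge 0$, and then sort. Every coefficient has $O(\log n)$ bits.

The ellipsoid method decides in oracle-polynomial time whether a rational polyhedron of known facet complexity, given by a separation oracle, is empty \cite[Theorem 6.4.1]{GLS}. Run it on $P$, and let $\Pi$ be the polynomially many schedules returned by the oracle. The same run is valid for the polyhedron which uses only the schedules in $\Pi$, so that polyhedron is also empty. By Farkas' lemma there are $\lambda,\mu\ge0$ with $\sum_{\pi\in\Pi}\lambda_\pi=1$ and $\sum_{\pi\in\Pi}\lambda_\pi g^\pi=C^{\mathsf T}\mu$. They can be found by solving a linear program of polynomial size. For every consistent $w$ we get $\sum_\pi\lambda_\pi\, g^\pi\cdot w=\mu^{\mathsf T}Cw\ge0$.
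\end{proof}

The algorithm \textbf{Lottery Greedy} computes $\lambda$, draws $\pi$ from it, and returns $S^\pi$.

\section{Ordinal Approximation for A Systems}
We first bound the factor of Lottery Greedy. We then show that no ordinal algorithm has a better factor, and that deterministic ones can be forced to do worse.

\subsection{The Upper Bound}
\begin{theorem}\label{thm:upper}
Let $d\ge1$. Lottery Greedy has factor $d+\frac12$ on every $d$-sparse A System. It has factor $(d+\frac12)\frac n{n+1}$ on every strongly $d$-sparse A System with $n$ agents.
\end{theorem}

\begin{proofsketch}
By Theorem \ref{thm:lottery} and \eqref{eq:layers}, it is enough to compare the credit of a closed set with the size of a sparse graph $H$ inside it. Each node $v$ brings credit at least $z_v=1-1/h_v$, where $h_v$ is the size of its component when its last edge of $H$ arrives. We split the unit weight of an edge $uv$ into $\min(z_u,z_v)$ and a remainder. Sparsity bounds the sum of the first parts by $d\sum_v z_v$. A potential argument bounds the sum of the remainders by $\frac12\sum_v z_v$, for every graph.
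\end{proofsketch}

\begin{lemma}\label{lem:key}
Let the edges of a simple graph $H$ without isolated nodes arrive in any order. Let $h_v$ be the number of nodes in the component of $v$ just after its last edge arrives. Then
\[
\sum_{uv\in H}\frac1{\min(h_u,h_v)}\ \le\ \frac12\sum_{v}\left(1-\frac1{h_v}\right).
\]
\end{lemma}

\begin{proof}
All nodes start out \emph{active}. Just after the last edge of a node arrives, we retire that node. If two nodes are due to retire at once, we retire one and then the other. A component with $s$ nodes, of which $p$ are active, has potential $p^2/s$. The total potential starts at $|V(H)|$ and ends at $0$.

The arrival of an edge never raises the total potential, because by Cauchy--Schwarz
\[
\frac{(p+p')^2}{s+s'}\le\frac{p^2}s+\frac{p'^2}{s'} .
\]
Let $o_v$ be the number of neighbors of $v$ which retire after $v$. When $v$ retires, its component has size $h_v$ and contains all of its neighbors. It therefore has $p\ge o_v+1$ active nodes, counting $v$. The potential drops by $(2p-1)/h_v\ge(2o_v+1)/h_v$. Hence
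\[
\sum_v\frac{2o_v+1}{h_v}\le|V(H)|,\qquad\text{that is,}\qquad\sum_v\frac{o_v}{h_v}\le\frac12\sum_v\left(1-\frac1{h_v}\right).
\]
If $uv\in H$ and $u$ retires first, then $v$ is in the component of $u$ at that moment, so $h_u\le h_v$. Thus $\sum_v o_v/h_v$ equals the left side of the lemma.
\end{proof}

\begin{lemma}\label{lem:credit}
Let $\pi$ be any schedule, let $U$ be closed, and let $H\subseteq U$. If $H$ is $d$-sparse then $|H|\le(d+\frac12)\,y^\pi(U)$. If $H$ is strongly $d$-sparse then $|H|\le(d+\frac12)\frac n{n+1}\,y^\pi(U)$.
\end{lemma}

\begin{proof}
Let the edges of $H$ arrive in the order $\pi$. For the endpoints $v$ of these edges, define $h_v$ as in Lemma \ref{lem:key}, and put $z_v=1-1/h_v$ and $\phi=\sum_vz_v$. Since $H\subseteq U$ we have $h_v\le k_v(U)$, so $\phi\le y^\pi(U)$ by \eqref{eq:telescope}. It is therefore enough to prove both bounds with $\phi$ in place of $y^\pi(U)$. Both $|H|$ and $\phi$ are additive over the components of $H$, so we may assume that $H$ is connected, with $m\le n$ nodes.

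Let $X_t=\{v:z_v>t\}$, and let $e(X_t)$ be the number of edges of $H$ spanned by $X_t$. By Lemma \ref{lem:key},
\[
|H|=\sum_{uv\in H}\min(z_u,z_v)+\sum_{uv\in H}\frac1{\min(h_u,h_v)}\ \le\ \int_0^1e(X_t)\,dt+\frac\phi2 .
\]
Note that $\int_0^1|X_t|\,dt=\phi$. If $H$ is $d$-sparse, the integral of $e(X_t)$ is at most $d\phi$, which proves the first bound.

The endpoints of the last edge have $h_v=m$, so $X_t$ is non-empty for $t<1-1/m$. If $H$ is strongly $d$-sparse, the integral is thus at most $d\phi-d(m-1)/m$. Since $|H|\le d(m-1)$, this is at most $d\phi-|H|/n$. Rearranging gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\alpha$ be the claimed factor and let $w$ be consistent. Apply Lemma \ref{lem:credit} with $U=U_t$ and $H=OPT\cap U_t$, and integrate over $t$. By \eqref{eq:layers}, $w(OPT)\le\alpha\,y^\pi\cdot w$ for \emph{every} schedule $\pi$. Averaging over $\lambda$ and using Theorem \ref{thm:lottery} gives $w(OPT)\le\alpha\,\mathbb E\,w(T^\pi)\le\alpha\,\mathbb E\,w(S^\pi)$.
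\end{proof}

\subsection{The Lower Bound for Randomized Algorithms}
In our examples each edge has a \emph{level}. Agents prefer lower levels, and break ties within a level by one fixed order of $\mathcal E$. A set is then closed if, whenever it contains an edge at an agent, it contains all edges at that agent of the same or lower level.

Both lower bounds use the following system. For $d\ge1$, divide the agents into $M$ parts. Let $\mathcal A_{d,M}$ consist of the strongly $d$-sparse graphs for which one part contains all of the cycles. This family is closed under deleting edges. An edge between two components creates no cycle. It also preserves strong sparsity, since $d(x-1)+d(x'-1)+1\le d(x+x'-1)$. So $\mathcal A_{d,M}$ is an attachment set. For $d=1$ it is just the family of forests.

On any strongly $d$-sparse A System, Omniscient Greedy has factor $d$. Indeed, it scans the edges in an order $\pi$ that sorts $w$, and a feasible subset of a prefix $F$ has at most $d\,|T^\pi\cap F|$ edges.

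\begin{theorem}\label{thm:lower}
Let $2d\ge2$ be an integer and let $\epsilon>0$. There is a strongly $d$-sparse A System on which no ordinal algorithm, randomized or not, has factor $d+\frac12-\epsilon$.
\end{theorem}

\begin{proofsketch}
We join the agents into cliques of size $2d$. We then join $2d$ such groups by $2d$ incomparable cliques, only one of which has any value, and repeat. A forest has to spread its few remaining edges over all of the candidates at each stage. The system $\mathcal A_{d,M}$ forces the algorithm to use a forest almost everywhere.
\end{proofsketch}

\begin{lemma}\label{lem:hamming}
Let $s=2d\ge2$ and $L\ge1$ be integers, and let $m=s^L$. There is a profile on $m$ agents and a random closed set $U$ with the following properties. The set $U$ is always strongly $d$-sparse with $d(m-1)$ edges, and every forest $T$ satisfies
\[
\mathbb E\,|T\cap U|\le\frac{d}{d+\frac12}\left(m-\frac1m\right).
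\]
\end{lemma}

\begin{proof}
The agents are the words in $\{1,\dots,s\}^L$. An edge has level $i$ if its endpoints differ in coordinate $i$ and nowhere else. All other edges have level $L+1$. Choose a word $a$ uniformly at random. For each $i\le L$, put into $U$ the edges of level $i$ whose endpoints agree with $a$ in coordinates $1,\dots,i-1$. If $U$ contains an edge of level $i$ at some agent, then it contains all edges of level at most $i$ at that agent. So $U$ is closed.

Call a set of words with given coordinates $i+1,\dots,L$ an $i$-block. In each $i$-block, the level $i$ edges of $U$ form one clique $K_s$. This clique has exactly one node in each of the $s$ constituent $(i-1)$-blocks. By induction, $U$ is connected, it consists of $(m-1)/(s-1)$ such cliques, and each of its cycles lies in one clique. Hence $|U|=\binom s2\frac{m-1}{s-1}=d(m-1)$. Any $j\ge1$ nodes of one clique span $\binom j2\le d(j-1)$ edges. For a non-empty set $X$, these values of $j-1$ sum to at most $|X|-1$, because spanning trees of the intersections of $X$ with the cliques together form a forest. So $U$ is strongly $d$-sparse.

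An edge of level $i\le L$ is in $U$ with probability $s^{1-i}$. Let $t_i$ be the number of edges of $T$ with level at most $i$, and let $t_0=0$. These edges lie within the $m/s^i$ different $i$-blocks, so $t_i\le m(1-s^{-i})$. The expression $\mathbb E|T\cap U|=\sum_{i=1}^L(t_i-t_{i-1})s^{1-i}$ is increasing in each of $t_1,\dots,t_L$. It is therefore at most
\[
m\left(1-\frac1s\right)\sum_{i=1}^Ls^{2-2i}=\frac s{s+1}\left(m-\frac1m\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\mathcal A_{d,M}$ with $M$ parts of size $m=(2d)^L$. Give each part the profile of Lemma \ref{lem:hamming}, and rank the edges between parts last. Choose a part uniformly at random, draw $U$ inside it, and let $w$ be the indicator of $U$. Then $U$ is feasible, so $w(OPT)=d(m-1)$. Any fixed feasible $S$ induces a forest on all parts but at most one. So
\[
\mathbb E\,w(S)\le\frac d{d+\frac12}\left(m-\frac1m\right)+\frac{d(m-1)}M .
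\]
The profile does not depend on $w$. Hence every algorithm has at most this expected weight for some $w$ in the support. The resulting ratio tends to $(d+\frac12)\frac m{m+1}$ as $M\to\infty$, and this tends to $d+\frac12$ as $L\to\infty$.
\end{proof}

\subsection{The Lower Bound for Deterministic Algorithms}
\begin{theorem}\label{thm:det}
Let $r\ge1$ be an integer, let $d=(3r-1)/2$, and let $\epsilon>0$. There is a strongly $d$-sparse A System on which no deterministic ordinal algorithm has factor $d+\frac34+\frac1{8r-4}-\epsilon$.
\end{theorem}

\begin{proofsketch}
We arrange cliques in a binary tree. Each clique can be attached to earlier agents in two incomparable ways, and a forest that spans the cliques cannot use both. The adversary follows the unused attachment at every step. The forest then gains nothing from the edges between cliques, although these edges bring the density up to $d$. A potential handles forests that leave some cliques unspanned.
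\end{proofsketch}

\begin{lemma}\label{lem:gadget}
Let $r,L\ge1$ be integers and let $d=(3r-1)/2$. There is a profile on $2^{L+1}r$ agents such that, for every forest $T$, some closed and strongly $d$-sparse set $U$ satisfies
\[
|U|=r(2r-1)+L(3r^2-r)\qquad\text{and}\qquad|T\cap U|\le(L+1)(2r-1).
\]
\end{lemma}

\begin{proof}
\textbf{The profile.} A \emph{cell} is a clique on $2r$ agents. For a set $Z$ of $2r$ agents, called \emph{terminals}, we define a \emph{gadget} $\Gamma_\ell(Z)$. The gadget $\Gamma_0(Z)$ has no edges and no other agents. For $\ell\ge1$, take a cell $B$ on new agents. Split $Z$ into halves $Z_0,Z_1$ and split $B$ into halves $B_0,B_1$. \emph{Side} $i$ consists of the $r^2$ \emph{links} between $Z_i$ and $B_i$, together with a \emph{child} gadget $\Gamma_{\ell-1}(Z_i\cup B_i)$. The two children use disjoint sets of new agents. The gadget $\Gamma_\ell(Z)$ consists of $B$ and both sides.

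The instance is a cell $R$ together with $\Gamma_L(R)$, and has $2^L$ cells. Edges of cells have level $0$. The links added at the top of a gadget $\Gamma_\ell$ have level $L+1-\ell$. All other edges have level $L+1$.

A \emph{descent} starts at $\Gamma_L(R)$, and $L$ times chooses a side and moves to its child. It defines a set $U$, consisting of $R$ and, for each step, the cell $B$ and the links of the chosen side. This set has the stated size.

\textbf{$U$ is closed.} Each agent lies in one cell. Its links belong to a nested sequence of sides, with at most one side at each level. A descent that chooses a side also chooses all sides containing it. So if $U$ contains a link at an agent, it contains that agent's cell and all of its links of the same or lower level.

\textbf{$U$ is strongly $d$-sparse.} Fix a non-empty set $X$ of nodes of $U$, and go through the cells of $U$ in the order of the descent. Count each edge spanned by $X$ at the later of the cells of its endpoints. The first cell that meets $X$ does so in $j\le2r\le2d$ agents, and contributes $\binom j2\le d(j-1)$ edges. Suppose that a later cell has $a$ agents of $X$ in its chosen half and $a'$ in its other half. It contributes at most $\binom{a+a'}2+ar$ edges. This is at most $d(a+a')$ exactly when $(a+a')^2\le r(a+3a')$, which holds since $a,a'\le r$. The total is at most $d(|X|-1)$.

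\textbf{Choosing the descent.} For a gadget $\Gamma$, consider the forest $T\cap\Gamma$ on all agents of $\Gamma$. Let $q(\Gamma)$ be the number of agents that are not terminals, and let $f(\Gamma)$ be the number of components that contain no terminal. Define
\[
\rho(\Gamma)=|T\cap\Gamma|-q(\Gamma)+f(\Gamma).
\]
The forest has $2r+q(\Gamma)-|T\cap\Gamma|$ components. So $\rho(\Gamma)$ equals $2r$ minus the number of components that contain a terminal. In particular, $\rho(\Gamma)\ge0$.

Suppose that $\Gamma$ has children $\Gamma^0$ and $\Gamma^1$. Let $T$ have $\tau\le2r-1$ edges in the cell $B$ of $\Gamma$, and $l_i$ links between $Z_i$ and $B_i$. Put $x_i=l_i+\rho(\Gamma^i)\ge0$. A component of a child which contains none of the child's terminals is also a component of $T\cap\Gamma$ without terminals. So $f(\Gamma)\ge f(\Gamma^0)+f(\Gamma^1)$, and therefore
\[
\rho(\Gamma)\ge\tau-2r+x_0+x_1 .
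\]
Choose a side $i$ that minimizes $x_i$. We claim that
\begin{equation}\label{eq:step}
\tau+l_i+\rho(\Gamma^i)\le\rho(\Gamma)+2r-1 .
\end{equation}
If $x_i=0$, this follows from $\tau\le2r-1$ and $\rho(\Gamma)\ge0$. Otherwise $x_{1-i}\ge1$, and it follows from the previous display.

Summing \eqref{eq:step} along the descent gives
\[
|T\cap U|\le|T\cap R|+\rho(\Gamma_L(R))+L(2r-1).
\]
Finally, the edges of $T$ in $R$ and $\Gamma_L(R)$ form a forest on $2r+q(\Gamma_L(R))$ agents with at least $f(\Gamma_L(R))+1$ components. Hence $|T\cap R|+\rho(\Gamma_L(R))\le2r-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
Take $\mathcal A_{d,2}$, give both parts the profile of Lemma \ref{lem:gadget}, and rank the edges between parts last. The output of the algorithm induces a forest $T$ on at least one part. Let $w$ be the indicator of the set $U$ that the lemma gives for $T$ in that part. Then $U$ is feasible, so the ratio is at least
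\[
\frac{r(2r-1)+L(3r^2-r)}{(L+1)(2r-1)} .
\]
As $L\to\infty$ this tends to $\frac{3r^2-r}{2r-1}=d+\frac34+\frac1{8r-4}$.
\end{proof}

\subsection{Important Cases of A Systems}
For Maximum Spanning Tree every output is a forest, so the two constructions apply without taking copies.

\begin{corollary}\label{cor:tree}
Lottery Greedy has factor $\frac{3n}{2(n+1)}$ for Maximum Spanning Tree on $n$ agents. If $n\ge4$ is a power of two, then no ordinal algorithm has a smaller factor, and no deterministic ordinal algorithm has a factor below $2-1/\log_2n$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:upper} and Lemma \ref{lem:hamming} with $d=1$. For the last claim apply Lemma \ref{lem:gadget} with $r=1$, where $n=2^{L+1}$ and the ratio is at least $(2L+1)/(L+1)$.
\end{proof}

\begin{corollary}\label{cor:planar}
Lottery Greedy has factor $\frac72$ for Max Weight Planar Subgraph. For every integer $k\ge1$, it has factor $k+\frac12$ for finding a heaviest subgraph of treewidth at most $k$, or of arboricity at most $k$.
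\end{corollary}

\begin{proof}
These families are attachment sets, and are $3$-sparse, $k$-sparse and $k$-sparse, respectively.
\end{proof}

For planar subgraphs this is a real improvement over arbitrary tie-breaking. The next example adapts the one in \cite[Theorem 4]{AA}, which needs an extra restriction on cycles, so that planarity is the only constraint.

\begin{theorem}\label{thm:planar}
Under worst-case tie-breaking, the factor of Ordinal Greedy for Max Weight Planar Subgraph is exactly $4$.
\end{theorem}

\begin{proof}
The upper bound is from \cite{AA}. For the lower bound, take two planar triangulations $P$ and $Q$ on $\{1,\dots,k\}$. After a random relabeling of $Q$, they share $(3k-6)^2/\binom k2<18$ edges in expectation. So we may assume that $Q'=Q\setminus P$ has at least $3k-24$ edges.

The agents are $u_1,\dots,u_k,v_1,\dots,v_k$. The edges $u_iv_i$ have level $1$. The edges $v_iv_j$ with $ij\in P$ have level $2$. The edges $u_iu_j$ with $ij\in Q'$ have level $3$, and all others have level $4$. Give weight $1$ to levels $1$ and $3$, and weight $0$ to the rest. No agent has edges of both level $2$ and level $3$, so these weights are consistent.

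Scan the edges by level. Ordinal Greedy accepts all of levels $1$ and $2$. It then rejects every edge of level $3$: adding one and contracting the edges $u_iv_i$ would give a simple graph with $k$ nodes and $3k-5$ edges. Thus $w(S)=k$. Levels $1$ and $3$ together are planar, so $w(OPT)\ge4k-24$.
\end{proof}

\section{$b$-Matching and Traveling Salesperson}\label{sec:degree}
In Max Weight $b$-Matching the only constraint is that degrees are at most $b$. In Maximum Traveling Salesperson, degrees are at most $2$ and only Hamiltonian cycles are allowed. Ordinal Greedy has factor $2$ for both problems \cite{AA}. The second problem is $1$-sparse, so the next theorem shows that Theorem \ref{thm:upper} can fail once degrees are bounded. The instance and the node prices are those of \cite[Theorem 2.1]{GKMSW}.

\begin{theorem}\label{thm:degree}
No randomized ordinal algorithm has a constant factor below $2$ for Max Weight $b$-Matching, for any fixed $b\ge1$, or for Maximum Traveling Salesperson.
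\end{theorem}

\begin{proof}
Let $k$ be even, and take agents $u_1,\dots,u_k,v_1,\dots,v_k$. The edge $u_iv_j$ has level $i+j-1$ if this is at most $k$. All other edges have level $k+1$. Choose $t\in\{1,\dots,k\}$ uniformly at random. Give weight $1$ to the edges of level at most $t$, and weight $0$ to the rest.

Give $u_i$ and $v_i$ the price $p_i=\max\{0,k/2+1-i\}/k$. The expected weight of each edge is at most the sum of the prices of its endpoints. So a graph of maximum degree $b$ has expected weight at most $2b\sum_ip_i=b(k+2)/4$.

For $\ell\le k$, level $\ell$ is a matching of size $\ell$. Thus the levels from $\max\{1,t-b+1\}$ to $t$ form a $b$-matching of weight at least $b(t-b)$. For $b=2$ they form a path, which is feasible for Traveling Salesperson. Hence $\mathbb E\,w(OPT)\ge b\left(\frac{k+1}2-b\right)$, and the ratio tends to $2$ as $k\to\infty$.
\end{proof}

\section{Conclusion and Further Directions}
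For $d$-sparse A Systems with $2d\ge2$ an integer, exactly half a unit can be removed from the factor $d+1$ of Ordinal Greedy, and random tie-breaking is enough to remove it. Several questions remain. For $d=\frac52,4,\frac{11}2,\dots$ the best deterministic factor lies between $d+\frac34$ and $d+1$, and we do not know its value. Our analysis counts only the edges of a spanning tree, so an algorithm that makes good use of cycles might beat $\frac72$ for planar subgraphs. Theorem \ref{thm:degree} rules out the factor $d+\frac12$ under degree bounds when $d=1$, but says nothing about large $d$. Lastly, it would be useful to have a combinatorial way of sampling the lottery that avoids the ellipsoid method.

\begin{thebibliography}{9}

\bibitem{AA} B.~Abramowitz and E.~Anshelevich. Utilitarians without utilities: Maximizing social welfare for graph problems using only ordinal preferences. In \emph{AAAI}, 2018. Theorem numbers refer to the full version, arXiv:1711.10588.

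\bibitem{AS} E.~Anshelevich and S.~Sekar. Blind, greedy, and random: Algorithms for matching and clustering using only ordinal information. In \emph{AAAI}, 2016.

\bibitem{GKMSW} B.~Gamlath, M.~Kapralov, A.~Maggiori, O.~Svensson, and D.~Wajc. Online matching with general arrivals. In \emph{FOCS}, 2019. arXiv:1904.08255.

\bibitem{GSS} K.~Ghassemi, M.~Seddighin, and S.~Seddighin. On the metric distortion of the minimum spanning tree problem. arXiv:2610.23032, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HM} M.~Hajiaghayi and M.~Mahdavi. Ordinal graph optimization: Minimum spanning trees, minimum cuts, and maximum cuts. arXiv:2612.31472, 2026.

\bibitem{KH} B.~Korte and D.~Hausmann. An analysis of the greedy heuristic for independence systems. \emph{Annals of Discrete Mathematics}, 2:65--74, 1978.

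\bibitem{PR08} C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem{PR06} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. In \emph{Cooperative Information Agents}, 2006.

\end{thebibliography}

\end{document}
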